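# Mixing Times and Mahler Measure for Bernoulli Autoregressive Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Katselis, Beck and Srikant proved that a Bernoulli Autoregressive (BAR) process on $p$ nodes mixes in $O(\log p)$ steps. We show that the true constant is an arithmetic function of the edge weights. Suppose that each agent copies a random member of a crowd of size $N$ with probability $\lambda$, copies a random member of a much smaller group of leaders with probability $\gamma$, and otherwise tosses a coin. For every algebraic $\lambda$, this chain has cutoff at time $\log N/(2\log M(\lambda))$, where $M$ is the Mahler measure. For all $\lambda$ outside a set of Hausdorff dimension zero, it mixes in $o(\log N)$ steps. More generally, we determine the mixing constant of every signed network of large and small blocks with rational weights. The eigenvalues that the small blocks can excite enter through their Weil heights, and the others through their moduli. The phenomenon persists on networks of bounded in-degree. Finally, a noise-independent bound on the mixing constant is shown to be equivalent to Lehmer's conjecture.

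## 1 Introduction

Opinions, infections and gene expression levels are often modeled by binary variables that evolve on a directed network. The BAR process [17] is a basic model of this kind. All nodes update simultaneously, each by tossing a coin whose bias is an affine function of the states of its parents. The mixing time measures how long the network remembers its initial state, and it controls the sample complexity of the structure estimator in [17].

If the weights entering each node sum to at most $\kappa<1$, the bound in [17] gives
$$t_{mix}(\theta)\le(1+o(1))\frac{\log p}{\log(1/\kappa)}.\tag{1}$$
What determines the actual constant? Since the conditional mean is linear, one expects an answer in terms of the moduli of eigenvalues. However, the BAR model places no restriction on out-degrees, so a few nodes may influence the whole network. We show that this changes the nature of the answer.

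### 1.1 Main Results

We study networks made of finitely many large and small blocks, with arbitrary signed interactions between the blocks. We compute $\lim t_{mix}(\theta)/\log p$ for all rational weights. When there is one small block, we compute it for all real weights whose eigenvalues avoid a set of transcendental numbers of Hausdorff dimension zero. The limit does not depend on $\theta$, so there is cutoff whenever it is positive.

We then construct networks of in-degree at most $2d$ whose mixing constant is given by the Mahler measure up to an error $O(1/\log d)$. Lastly, we relate the size of the mixing constant to Lehmer's problem [18].

### 1.2 Other Related Work

A BAR process is a synchronous noisy voter model with signs. In continuous time, Cox, Peres and Steif [9] proved cutoff at a time depending only on the size and the noise, provided that the voting kernel has bounded rates and an almost uniform stationary law. They also showed that the star behaves differently. Caddeo and Lubetzky [5] located the cutoff from every initial state on graphs of subexponential growth. General criteria such as [19] give cutoff without locating it. None of these results gives the mixing constant when a small set of nodes carries a fixed share of the influence.

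Arithmetic mixing constants are known for chains whose state space is itself algebraic. Examples are the walk $x\mapsto ax+b$ modulo an integer [8, 11, 4] and toral automorphisms with small noise. The closest formula to ours is due to Fannjiang and Wołowski [13]. They showed that the dissipation time of a noisy toral automorphism is governed by the smallest entropy per dimension among its irreducible blocks. Breuillard and Varjú [3] proved that Lehmer's conjecture is equivalent to a counting statement in finite fields. In our model no reduction modulo an integer takes place, and the parameters vary continuously.

Our lower bound uses the resonance by which Erdős [12] showed that Pisot Bernoulli convolutions are singular; see also Garsia [14]. Our upper bound steers one copy of the chain to another by integer controls. Pisot numbers have appeared in control with finitely many inputs in [7]. The use of small determinants to force an integer recurrence goes back to Pisot [20]. We combine it with Banaszczyk's transference theorem [1] and a covolume estimate for integer recurrences.

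### 1.3 Organization

Section 2 explains the results informally. Section 3 defines the networks, and Section 4 states the theorems. Sections 5, 6 and 7 contain the proofs, and Section 8 concludes.

## 2 Main Contributions: An Informal Overview

The simplest example is the *leader model*. It has $N$ ordinary agents and $m$ leaders, where $(\log N)^3\ll m\le N^{o(1)}$. At each step, every agent of either kind independently does one of the following:

- with probability $\lambda>0$, it copies a uniformly chosen ordinary agent;
- with probability $\gamma>0$, it copies a uniformly chosen leader;
- with probability $1-\lambda-\gamma>0$, it tosses a coin.

**Theorem 1** (Leader model, informal). *The mixing time is $(1+o(1))\log N/(2\log M(\lambda))$ if $\lambda$ is algebraic. It is $o(\log N)$ for almost every $\lambda$.*

For a reduced fraction in $(0,1)$, $M$ is the denominator. Thus $\lambda=0.501$ mixes asymptotically almost ten times faster than $\lambda=0.5$. If $\lambda+\gamma$ is held fixed, the bound (1) is the same for both.

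**Theorem 2** (General networks, informal). *In a network of large and small blocks with rational weights, a mode that the small blocks can excite is forgotten at a rate equal to the Weil height of its eigenvalue. Arithmetic dependence on the weights also occurs with bounded in-degree.*

**Interpretation.** In the leader model, the fraction of ones in the crowd at time $t$ is
$$\text{const}+\lambda^tU(0)+\frac{\gamma}{m}\sum_{j<t}\lambda^jV(t-1-j)+O(N^{-1/2}),$$
where the leader counts $V(\cdot)$ are integers. The initial state remains visible while the gaps between the possible values of the sum exceed $N^{-1/2}$. For algebraic $\lambda$ these gaps are roughly $M(\lambda)^{-t}$. The main task is to prove that this is the only obstruction.

## 3 Two-Scale BAR Networks

Given $X(t)\in\{0,1\}^p$, a BAR process draws the coordinates of $X(t+1)$ independently, with
$$P\big(X_i(t+1)=1\mid X(t)\big)=\sum_{j\in\mathcal S^+(i)}a_{ij}X_j(t)+\sum_{j\in\mathcal S^-(i)}a_{ij}\big(1-X_j(t)\big)+b_i\rho_w .$$
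Here $\mathcal S^\pm(i)$ are the positive and negative parents of $i$, $a_{ij}\ge0$, $b_i=1-\sum_ja_{ij}>0$, and $\rho_w\in(0,1)$ is fixed.

Let $D(t)$ be the worst-case total variation distance to the stationary law $\pi$ at time $t$. Let $\bar D(t)\ge D(t)$ be the largest distance between the laws at time $t$ from two initial states. Set $t_{mix}(\theta)=\min\{t:D(t)\le\theta\}$. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.

### 3.1 Block Networks

A *two-scale network* has $k\ge1$ large blocks of size $N$ and $\ell\ge1$ small blocks of size $m$, where $2\le m\le N$. It is specified by a real $(k+\ell)\times(k+\ell)$ matrix $G$ with
$$0<\kappa:=\max_a\sum_c|G_{ac}|<1.$$
The edge from a node of block $c$ to a node of block $a$ has the sign of $G_{ac}$. Its weight is $|G_{ac}|$ divided by the size of block $c$.

Let $U(t)\in[0,1]^k$ be the *fractions* of ones in the large blocks, and let $V(t)\in\mathbb Z^\ell$ be the *numbers* of ones in the small blocks. Write the first $k$ rows of $G$ as $(\Lambda\ \ \Gamma)$, where $\Lambda$ is $k\times k$. Then
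$$U(t+1)=\beta+\Lambda U(t)+\tfrac1m\Gamma V(t)+\omega(t+1),\tag{2}$$
with $\beta$ constant. Given the past, the coordinates of $\omega(t+1)$ are independent and centered, with variance at most $1/N$. The small blocks may listen to any block. The leader model is the case $k=\ell=1$ in which both rows of $G$ equal $(\lambda,\gamma)$.

Let $\mathcal K$ be the span of the columns of all $\Lambda^j\Gamma$, $j\ge0$, and let $\mathcal C=\Lambda^k\mathcal K$. The subspace $\mathcal C$ is $\Lambda$-invariant, and $\Lambda$ is invertible on it. We write $\Sigma$ for the set of eigenvalues of $\Lambda$ on $\mathcal C$. We write $\rho_0$ for the spectral radius of $\Lambda$ on $\mathbb R^k/\mathcal C$, with $\rho_0=0$ if this quotient is trivial.

### 3.2 Arithmetic Quantities

The Mahler measure of $P=c\prod_{i=1}^r(x-\alpha_i)$ is
$$M(P)=|c|\prod_i\max(1,|\alpha_i|).$$
We use the following standard facts [2]. The measure is multiplicative, and $M(P)\le\|P\|\le\|P\|_1\le2^rM(P)$, where the norms are those of the coefficient vector. Also, $M(P)$ equals the modulus of the lowest nonzero coefficient times $\prod_{0<|\alpha_i|<1}|\alpha_i|^{-1}$.

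For algebraic $\alpha$, $M(\alpha)$ is the measure of its primitive minimal polynomial in $\mathbb Z[x]$. The Weil height is $h(\alpha)=\log M(\alpha)/\deg\alpha$, and it satisfies $h(\alpha^L)=Lh(\alpha)$.

For an irreducible $f\in\mathbb Z[x]$, let $n(f)$ be the number of its roots in $\Sigma$. If $n(f)\ge1$, then $M(f)>1$. Define
$$\tau_a=\max_{f:\,n(f)\ge1}\frac{n(f)}{\log M(f)},\qquad \tau=\max\Big\{\tau_a,\ \frac1{\log(1/\rho_0)}\Big\}.\tag{3}$$
An empty maximum is $0$, and so is the last term when $\rho_0=0$.

**Definition 1.** A number $\alpha$ with $0<|\alpha|<1$ is *tame* if for every $B$ there is $C$ such that
$$|P(\alpha)|\ge e^{-C(1+\deg P)}$$
for all $P\in\mathbb Z[x]$ with $M(P)\le B$ and $P(\alpha)\ne0$.

**Lemma 1.** *Every algebraic number in the punctured unit disc is tame. The numbers that are not tame form a set of Hausdorff dimension zero.*

*Proof.* Appendix A. ∎

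## 4 Main Results

### 4.1 Mixing Time of a Two-Scale Network

**Theorem 3.** *Fix $G$, and let $N\to\infty$ with*
$$m/(\log N)^3\to\infty,\qquad \log m=o(\log N).\tag{4}$$
*Assume that either*

*(i) $\Lambda$ and $\Gamma$ have rational entries, or*

*(ii) $\ell=1$ and every element of $\Sigma$ is tame.*

*Then for every $\theta\in(0,1)$,*
$$\lim_{N\to\infty}\frac{t_{mix}(\theta)}{\log N}=\frac\tau2 .$$

**Remarks.**

1. In case (i), $\Sigma$ is closed under Galois conjugation. Hence
$$\frac1\tau=\min\Big\{\min_{\alpha\in\Sigma}h(\alpha),\ \log\frac1{\rho_0}\Big\},$$
and there is cutoff whenever $\Lambda$ is not nilpotent.

2. For the leader model, the limit is $1/(2\log M(\lambda))$ at algebraic $\lambda$ and $0$ at tame transcendental $\lambda$. It is therefore discontinuous at every algebraic point. It equals the spectral value $1/(2\log(1/\lambda))$ exactly when $1/\lambda$ is a Pisot or Salem number.

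3. The upper bound holds for every $\ell$, as long as the elements of $\Sigma$ are tame.

### 4.2 Networks of Bounded In-Degree

Block networks are dense, whereas [17] is mainly concerned with bounded in-degree. We now define a sparse version of the leader model.

Fix integers $d\ge g\ge2$ and $L\ge2$. The *core* consists of $N=d^L$ ordinary nodes and $m=g^L$ leaders. Each core node is the root of two trees of depth $L$, with edges directed toward the root. The first is $d$-ary and has the ordinary nodes as its leaves. The second is $g$-ary and has the leaders as its leaves. Every other vertex of these trees is a new node belonging to that tree alone.

A new node divides weight $\lambda$ equally among its parents. A core node divides weight $\lambda$ equally among its $d$ parents in the first tree, and weight $\gamma$ equally among its $g$ parents in the second. All signs are positive.

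The in-degrees are at most $2d$. The nonzero weights and the $b_i$ are bounded below independently of $L$. Moreover $\log p=2\log N+O(\log d)$.

**Theorem 4.** *Let $\lambda\in(0,1)$ be algebraic, $0<\gamma<1-\lambda$, and $g>M(\lambda)^2$. There is $C=C(\lambda,g)$ with the following property. For every $d\ge g$, every $\theta\in(0,1)$ and all sufficiently large primes $L$,*
$$\left|\frac{t_{mix}(\theta)}{\log N}-\frac1{2\log M(\lambda)}\right|\le\frac C{\log d}.$$

Consequently, for any $\varepsilon>0$ there is a family of graphs of bounded in-degree on which changing $\lambda$ by less than $\varepsilon$ changes the mixing time by a factor larger than $1/\varepsilon$. It suffices to compare $1/2$ with a nearby fraction of large denominator.

### 4.3 Noise-Independent Bounds

The constant in (1) diverges as the noise vanishes. One may ask whether this dependence is necessary when the small blocks excite every mode. Lehmer's conjecture states that the Mahler measures of integer polynomials do not accumulate at $1$ from above.

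**Theorem 5.** *Assume (4).*

*(a) Lehmer's conjecture is equivalent to the existence of an absolute constant $C$ such that*
$$\lim_{N\to\infty}\frac{t_{mix}(1/4)}{\log N}\le C\cdot\#\{\text{algebraic eigenvalues of }\Lambda\}$$
*for all two-scale networks with $\ell=1$, $\mathcal C=\mathbb R^k$ and tame eigenvalues.*

*(b) If the leader model has $t_{mix}(1/4)=o(\log N)$ for every transcendental $\lambda$, then the Salem numbers are bounded away from $1$.*

The conclusion of (b) is a well-known special case of Lehmer's conjecture. Tameness cannot be dropped from Theorem 3 without proving it.

## 5 Proof of Theorem 3

Lemmas 2 and 3 reduce the upper and lower bounds to deterministic statements. Lemmas 4 to 7 supply these statements, and Section 5.5 combines them.

### 5.1 Choice of Coupling

**Lemma 2.** *Let $T\ge1$. Suppose that for every $z\in[-1,1]^k$ there are $u_1,\dots,u_{T-1}\in\mathbb Z^\ell$ with*
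$$\sum_s\|u_s\|_1\le H,\qquad\Big\|\Lambda^Tz+\sum_{s=1}^{T-1}\Lambda^{T-1-s}\Gamma u_s\Big\|\le\sqrt{m/N}.\tag{5}$$
*Let $t_0=\lceil2\log m/\log(1/\kappa)\rceil$. Then*
$$\bar D(t_0+T+1)\le C(T+H)/\sqrt m,$$
*where $C$ depends only on $k$, $\ell$, $\rho_w$ and a lower bound for $1-\kappa$.*

*Proof.* Given the current state, the next block counts are independent binomials. Their success probabilities lie in $[b,1-b]$, where $b=(1-\kappa)\min(\rho_w,1-\rho_w)$. For $q,q'$ in this interval and $j\in\mathbb Z$,
$$\big\|(\mathrm{Bin}(n,q)+j)-\mathrm{Bin}(n,q')\big\|_{TV}\le C_b\Big(|q-q'|+\frac{1+|j-n(q'-q)|}{\sqrt n}\Big).\tag{6}$$
Indeed, a binomial of variance $\sigma^2$ is within $O(1/\sigma)$ in total variation of the normal law with the same mean and variance, rounded to the nearest integer [6, Theorem 7.1]. Pinsker's inequality then compares the two normal laws.

Consider two copies of the chain, the second marked by primes. We couple them in three stages.

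*Contraction.* For $t_0$ steps, use the same uniform variable at each node in both copies, as in [17]. The largest probability of disagreement at a node contracts by a factor $\kappa$ per step, so it falls to at most $m^{-2}$. By Markov's inequality, except with probability $(k+\ell)/m$, we then have $V'=V$ and $z:=m(U'-U)\in[-1,1]^k$. Reset the time to $0$.

*Steering.* Take the controls in (5) for this $z$. Set $u_0=u_T=0$, $z_0=z$ and $z_{s+1}=\Lambda z_s+\Gamma u_s$. Then
$$\sum_{s\le T}\|z_s\|_\infty\le(1+H)/(1-\kappa).$$
Say that the pair is *on track* at time $s$ if
$$V'(s)-V(s)=u_s,\qquad N\big(U'(s)-U(s)\big)=\lfloor Nz_s/m\rfloor,$$
with the floor taken coordinatewise. This holds at time $0$.

Suppose that it holds at time $s<T$. The success probabilities of the large blocks then differ by $z_{s+1}/m+O(1/N)$. Those of the small blocks differ by $O((1+\|z_s\|+\|u_s\|)/m)$. Apply (6) in each block, with $j$ equal to the required difference of counts. We obtain a coupling that is on track at time $s+1$, except with probability
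$$O\big((1+\|z_s\|+\|u_s\|+\|u_{s+1}\|)/\sqrt m\big).$$
These probabilities sum to $O((T+H)/\sqrt m)$. After a failure, we run the copies independently.

*Merging.* If the pair is on track at time $T$, then by (5) all success probabilities differ by $O((mN)^{-1/2})$. By (6) with $j=0$, the next block counts can be made equal, except with probability $O(m^{-1/2})$. Given its block counts, each new configuration is uniform. The configurations can therefore be made equal as well. ∎

### 5.2 A Phase That Remembers the Initial State

**Lemma 3.** *Consider a sequence of two-scale networks with $k,\ell$ fixed and $\kappa$ bounded away from $1$. Suppose that times $T$ and real row vectors $\xi$ satisfy*
$$m\|\xi\|=o(\sqrt N),\qquad m\sum_{j<T}\operatorname{dist}(\xi\Lambda^j\Gamma,\mathbb Z^\ell)=o(1),\qquad m\|\xi\Lambda^T\|_\infty\ge1.\tag{7}$$
*Then $D(T)\to1$.*

*Proof.* Iterating (2) gives
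$$m\xi U(T)=c_T+m\xi\Lambda^TU(0)+\sum_{j<T}\xi\Lambda^j\Gamma\,V(T-1-j)+m\sum_{j<T}\xi\Lambda^j\omega(T-j),\tag{8}$$
where $c_T$ is deterministic and does not depend on the initial state. The last sum has second moment $O(m^2\|\xi\|^2/N)=o(1)$. The entries of $V$ are integers in $[0,m]$, so the first sum is within $o(1)$ of an integer. Thus, modulo $1$, $m\xi U(T)$ concentrates at $c_T+m\xi\Lambda^TU(0)$.

Vary a suitable coordinate of $U(0)$ through $0,1/N,\dots,1$. By (7), this point goes around the whole circle in steps of size $o(1)$.

Fix $J$ disjoint open arcs. For one of them, the event that $m\xi U$ lies in the arc has stationary probability at most $1/J$. From a suitable initial state, the same event has probability $1-o(1)$ at time $T$. Since $J$ is arbitrary, the claim follows. ∎

### 5.3 Lattices of Integer Recurrences

Let $S$ be the shift, $(Sy)_j=y_{j+1}$. For a primitive $P\in\mathbb Z[x]$ of degree $r\ge1$ and for $t\ge r$, define
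$$\mathcal L_t(P)=\{(v_0,\dots,v_{t-1})\in\mathbb Z^t:\ (P(S)v)_j=0\text{ for }0\le j<t-r\}.$$
This is a lattice of rank $r$. Let $\Delta_t(P)$ be its covolume.

**Lemma 4.** *We have $M(P)^{t-r}\le\Delta_t(P)\le\|P\|^{t-r}$. For fixed $P$, $\Delta_t(P)^{1/t}\to M(P)$.*

*Proof.* Identify $\mathbb Z^t$ with the integer polynomials of degree less than $t$. By Gauss's lemma, the polynomials $x^jP$, $0\le j<t-r$, generate a primitive sublattice. Its orthogonal lattice is $\mathcal L_t(P)$. A primitive sublattice of $\mathbb Z^t$ and its orthogonal lattice have equal covolumes [21]. Gram–Schmidt orthogonalization therefore gives
$$\Delta_t(P)=\prod_{j=0}^{t-r-1}\ \min\{\|qP\|:\ q\in\mathbb R[x]\text{ monic of degree }j\}.$$
Each factor is at most $\|P\|$. Each is at least $M(P)$, because $\|qP\|\ge M(q)M(P)$. By Szegő's theorem [15], applied to the weight $|P|^2$ on the unit circle, the factors converge to $M(P)$ as $j\to\infty$. ∎

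**Lemma 5.** *Let $f\in\mathbb Z[x]$ be primitive of degree $r$, with $f(0)\neq0$. Let $E$ be a subspace of dimension $n\ge1$ of the real span of $\mathcal L_t(f)$, and let $0<\varepsilon\le1/2$. Then there is a nonzero $v\in\mathcal L_t(f)$ whose orthogonal projection $y$ onto $E$ satisfies*
$$\|v-y\|\le\varepsilon,\qquad\|y\|\le C_r\big(\Delta_t(f)\,\varepsilon^{n-r}\big)^{1/n},\qquad\max_{t-r\le j<t}|y_j|\ge\tfrac12 .$$

*Proof.* Apply Minkowski's convex body theorem to the product of a ball in $E$ and a ball of radius $\varepsilon$ in its orthogonal complement within the span. This gives the first two bounds. Since $f(0)\ne0$, the recurrence can be run backwards. Hence the last $r$ entries of $v$ are not all zero, which gives the third bound. ∎

The next lemma turns the absence of nearly integral sequences into the existence of controls.

**Lemma 6.** *Let $\Phi:\mathbb R^n\to\mathbb R^k$ be linear and let $\varepsilon,\delta>0$. Suppose that no nonzero $v\in\mathbb Z^n$ satisfies $\|v-\Phi^{\mathsf T}\zeta\|\le\varepsilon$ for some $\zeta$ with $\|\zeta\|\le n/\delta$. Then for every $u^\circ\in\mathbb R^n$ there is $u\in\mathbb Z^n$ with*
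$$\|u-u^\circ\|\le n/\varepsilon,\qquad\|\Phi(u-u^\circ)\|\le\delta.$$

*Proof.* Give $\mathbb R^n$ the Euclidean norm $u\mapsto\|(\varepsilon u/n,\ \Phi u/\delta)\|$. The dual norm of $v$ is the minimum of $\|(a,b)\|$ over all representations $v=\varepsilon a/n+\Phi^{\mathsf T}b/\delta$. By assumption, every nonzero integer vector has dual norm greater than $n$.

Banaszczyk's theorem [1] states that the covering radius of a lattice of rank $n$, multiplied by the length of a shortest nonzero dual vector, is at most $n/2$. So the covering radius of $\mathbb Z^n$ in our norm is at most $1$. ∎

### 5.4 The Key Diophantine Result

Assume that $\mathcal C\ne\{0\}$. Let $\chi$ be the characteristic polynomial of $\Lambda$ on $\mathcal C$. Let $Y$ be the space of real sequences $(y_j)_{j\ge0}$ with $\chi(S)y=0$. It has dimension at most $k$, and its elements decay exponentially. We give it the $\ell^2$ norm.

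**Lemma 7.** *Suppose that every element of $\Sigma$ is tame. Let $c>0$ satisfy $c\tau_a<1$. There is $\varepsilon_0>0$ such that the following holds for all large $t$. If $v\in\mathbb Z^t$ and $y\in Y$ satisfy*
$$\|y\|\le e^{ct},\qquad\sum_{j<t}(v_j-y_j)^2\le\varepsilon_0^2,$$
*then $v=0$.*

*Proof.* Otherwise there is a sequence of counterexamples with $t\to\infty$, $v\ne0$, and $\varepsilon_0$ replaced by positive numbers $\varepsilon\to0$. Write $Q=e^{ct}$.

*Step 1: $y$ is exponentially large.* Since $\chi(0)\ne0$, its recurrence runs in both directions. If $k$ consecutive entries of $v$ vanished, the adjacent entries would be integers of size $O(\varepsilon)$, and hence zero. This would give $v=0$.

So $v$ has no $k$ consecutive zeros. In particular, $|y_j|\ge1/2$ for some $j\ge t-k$. Exponential decay in $Y$ gives
$$\|y\|\ge e^{c_0t}\tag{9}$$
for a fixed $c_0>0$ and all large $t$.

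*Step 2: $v$ satisfies a short integer recurrence.* Let
$$R=k+\lceil2kct/\log(1/\varepsilon)\rceil=o(t),\qquad t'=t-R.$$
Consider the windows $w_a=(v_a,\dots,v_{a+t'-1})$ for $0\le a\le R$. Each is the sum of a window of $y$ and an error of norm at most $\varepsilon$. The windows of $y$ have norm at most $Q$ and lie in a common space of dimension at most $k$.

Expand the exterior product of the $w_a$. A term containing more than $k$ windows of $y$ vanishes. Therefore
$$\|w_0\wedge\dots\wedge w_R\|\le(R+2)^kQ^k\varepsilon^{R+1-k}<1.$$
The product has integer coordinates, so it is zero.

Let $r\le R$ be minimal such that $w_0,\dots,w_r$ are dependent. By Step 1, $r\ge1$. The dependence gives a primitive $P\in\mathbb Z[x]$ of degree $r$ with
$$(P(S)v)_j=0\qquad(0\le j<t').\tag{10}$$

*Step 3: $P$ has bounded measure.* By (10), the independent vectors $w_0,\dots,w_{r-1}$ belong to $\mathcal L_{t'}(P)$. Lemma 4 gives
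$$M(P)^{t'-r}\le\|w_0\wedge\dots\wedge w_{r-1}\|.\tag{11}$$
The expansion in Step 2 bounds the right side by $(r+1)^kQ^k$. Hence $M(P)\le B:=e^{kc+1}$ for large $t$. It follows that $\|P\|_1\le2^rB=e^{o(t)}$.

*Step 4: $y$ is close to the kernel of $P(S)$.* Let $Y_0=\{y'\in Y:P(S)y'=0\}$. We claim that
$$\operatorname{dist}(y,Y_0)\le e^{o(t)}\|P(S)y\|.\tag{12}$$
It suffices to check this on each generalized eigenspace of $S$ in the complexification of $Y$. Let $\alpha\in\Sigma$, and let $e_\alpha\ge0$ be its multiplicity as a root of $P$. If $e_\alpha\ge k$, then $P(S)$ vanishes on that eigenspace, and there is nothing to prove. Otherwise write $P=(x-\alpha)^{e_\alpha}F$.

We have $|F(\alpha)|\ge e^{-o(t)}$. If $e_\alpha=0$, this follows from tameness and $r=o(t)$. If $e_\alpha>0$, then $\alpha$ has a minimal polynomial $f$. Write $P=f^{e_\alpha}P_1$, where $P_1\in\mathbb Z[x]$, $M(P_1)\le B$ and $P_1(\alpha)\ne0$. Then $F(\alpha)=f'(\alpha)^{e_\alpha}P_1(\alpha)$, and tameness applies to $P_1$.

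The first $k$ Taylor coefficients of $F$ at $\alpha$ have modulus at most $r^{2k}\|P\|_1=e^{o(t)}$. So $F(S)$ is invertible on the eigenspace, with inverse of norm at most $e^{o(t)}$. The remaining factor $(S-\alpha)^{e_\alpha}$ is one of finitely many fixed operators. This proves (12).

By (10), the first $k$ entries of $P(S)y\in Y$ have modulus at most $\varepsilon\|P\|_1$. These entries determine the sequence, so $\|P(S)y\|\le e^{o(t)}$. Orthogonal projection onto $Y_0$ now gives
$$y=y'+y'',\qquad y'\in Y_0,\quad\|y'\|\le Q,\qquad y''\in Y,\quad\|y''\|\le e^{o(t)}.$$
By (9), the dimension $s$ of $Y_0$ is at least $1$.

*Step 5: counting roots.* Expand the product in (11) again, splitting each $w_a$ into a window of $y'$, a window of $y''$ and the error. The space $Y_0$ is shift-invariant. A nonzero term therefore has at most $s$ factors of the first kind and at most $k$ of the second. Hence the product has norm at most $Q^se^{o(t)}$, and
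$$\log M(P)\le cs+o(1).$$
On the other hand, factor $P=\pm\prod f^{e_f}$ into irreducible polynomials. By (3),
$$s\le\sum_{\alpha\in\Sigma}e_\alpha=\sum_fe_f\,n(f)\le\tau_a\sum_fe_f\log M(f)=\tau_a\log M(P).$$
Thus $s\le c\tau_as+o(1)$. This contradicts $s\ge1$ and $c\tau_a<1$. ∎

### 5.5 Combining the Bounds

**Upper bound.** In both cases of Theorem 3, the elements of $\Sigma$ are tame; in case (i) this is Lemma 1. Fix $\eta>0$, and set
$$t=\lceil\tfrac12(\tau+\eta)\log N\rceil,\qquad T=t+k+1.$$
Let $z\in[-1,1]^k$. Since $\tau\ge1/\log(1/\rho_0)$, Gelfand's formula [16] on $\mathbb R^k/\mathcal C$ shows that $\Lambda^Tz$ is within $N^{-1/2}$ of a vector $z^*\in\mathcal C$ with $\|z^*\|=O(1)$. This holds uniformly in $z$ for large $N$. If $\mathcal C=\{0\}$, then (5) holds with zero controls.

Otherwise define $\Phi:\mathbb R^{\ell t}\to\mathcal C$ by
$$\Phi u=\sum_{j=0}^{t-1}\Lambda^{k+j}\Gamma u_{t-j}.$$
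By the Cayley–Hamilton theorem, the terms with $j<k$ already span $\mathcal C$. So $\Phi u^\circ=-z^*$ has a real solution with $\|u^\circ\|=O(1)$.

Take $c=1/(\tau+\eta/2)$, and let $\varepsilon_0$ be given by Lemma 7. We check the hypothesis of Lemma 6 with $\varepsilon=\varepsilon_0$ and $\delta=N^{-1/2}$. The vector $\Phi^{\mathsf T}\zeta$ consists of the first $t$ entries of the $\ell$ sequences
$$y_j=\zeta^{\mathsf T}\Lambda^{k+j}\Gamma_a,$$
where $\Gamma_a$ runs over the columns of $\Gamma$. These sequences lie in $Y$. If $\|\zeta\|\le\ell t\sqrt N$, their norms are $O(t\sqrt N)$, which is less than $e^{ct}$ for large $N$. Lemma 7, applied to each of them, gives the hypothesis.

Lemma 6 now provides integer controls $u_1,\dots,u_t$ with $\|u\|=O(t)$ and $\|\Lambda^Tz+\Phi u\|\le2N^{-1/2}$. Set the remaining controls to zero. Then (5) holds with $H=O(t^{3/2})$. By Lemma 2 and (4),
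$$\bar D(t_0+T+1)\to0,\qquad t_0=o(\log N).$$
Letting $\eta\to0$ gives $\limsup t_{mix}(\theta)/\log N\le\tau/2$.

**Arithmetic lower bound.** Let $f$ be irreducible of degree $r$, with $n=n(f)\ge1$. Fix $\eta\in(0,1)$ and set
$$T=\Big\lfloor(1-\eta)\frac{n\log N}{2\log M(f)}\Big\rfloor.$$
Let $E$ consist of the real sequences of length $T+r$ that are complex linear combinations of $(\alpha^j)_j$, where $\alpha$ runs over the roots of $f$ in $\Sigma$. These roots are closed under complex conjugation, so $\dim E=n$.

Apply Lemma 5 with $\varepsilon=1/(mT)$. By Lemma 4 and (4), the resulting $v$ and $y$ satisfy
$$\|y\|\le N^{(1-\eta)/2+o(1)},\qquad m\sum_j|v_j-y_j|=o(1),\qquad\max_{0\le i<r}|y_{T+i}|\ge\tfrac12.\tag{13}$$
We turn $y$ into a functional $\xi$ on $\mathcal K$, which we extend by zero on $\mathcal K^\perp$.

*Case (ii).* The space $\mathcal K$ is cyclic, generated by $\Gamma$. Every real solution of the recurrence given by the minimal polynomial of $\Lambda$ on $\mathcal K$ is therefore of the form $(\xi\Lambda^j\Gamma)_j$. This applies to $y$, and $\|\xi\|=O(\|y\|)$.

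*Case (i).* Here $n=r$, so $y=v$. Choose a rational $\Lambda$-invariant space $F$ of functionals on $\mathcal K$ on which the characteristic polynomial is a scalar multiple of $f$. Some column $\Gamma_a$ is not annihilated by $F$, since the columns generate $\mathcal K$.

The map $\xi\mapsto(\xi\Lambda^j\Gamma_a)_{0\le j<r}$ is a rational isomorphism from $F$ to $\mathbb Q^r$. Indeed, its kernel is a proper invariant subspace and $f$ is irreducible. Hence $v_j=\xi\Lambda^j\Gamma_a$ for some $\xi\in F$ with $\|\xi\|=O(\|v\|)$. For $j\le T$, the isomorphism sends $\xi\Lambda^j$ to an integer vector. After multiplying $\xi$ by a fixed positive integer, we have $\xi\Lambda^j\Gamma\in\mathbb Z^\ell$ for all these $j$.

In both cases, (13) gives the first two conditions in (7). It also gives $|\xi\Lambda^T\Lambda^i\Gamma_a|\ge1/2$ for some $i<r$, so $\|\xi\Lambda^T\|_\infty$ is bounded below. Since $m\to\infty$, the third condition holds. Lemma 3 yields $D(T)\to1$.

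**Spectral lower bound.** Suppose that $\rho_0>0$. Take a complex left eigenvector $\xi$ that annihilates $\mathcal C$ and has an eigenvalue $\alpha$ of modulus $\rho_0$. Then $\xi\Gamma=\alpha^{-k}\xi\Lambda^k\Gamma=0$. By (8), $\xi U(T)$ equals a constant plus $\alpha^T\xi U(0)$, up to an error of order $N^{-1/2}$ in $L^2$.

Let $T=\lfloor(1-\eta)\log N/(2\log(1/\rho_0))\rfloor$, so that $\rho_0^T\sqrt N\to\infty$. For any fixed $J$, there are $J$ initial states whose values of $\xi U(0)$ are separated by a positive constant. The resulting laws of $\xi U(T)$ concentrate on disjoint sets. One of these sets has stationary probability at most $1/J$. Hence $D(T)\to1$.

The two lower bounds give $\liminf t_{mix}(\theta)/\log N\ge\tau/2$. ∎

## 6 Proof of Theorem 4

Let $r=\deg\lambda$ and $\psi=\log M(\lambda)$. We must show that $t_{mix}(\theta)$ is within $CL$ of $L\log d/(2\psi)$. In this section, $O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$ with $d$ fixed, while $C$ depends only on $\lambda$ and $g$.

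### 6.1 Reduction to the Leader Model

Put the core in layer $0$ and the new nodes of depth $j$ in layer $L-j$. Every edge leads from one layer to the next, modulo $L$. The trees of different core nodes share no new nodes. So the core, observed every $L$ steps, is exactly the leader model with parameters
$$\mu=\lambda^L,\qquad\gamma_L=\gamma\lambda^{L-1}.$$

From a deterministic initial state, the whole process splits into $L$ independent strands. The $a$th strand occupies layer $a+t$ at time $t$. By time $t$, each strand has made at least $\lfloor t/L\rfloor-1$ passages from core to core. Its state is obtained from its latest core state by a fixed kernel. Therefore
$$D(nL)\ge D_{core}(n),\qquad\bar D((n+1)L)\le L\,\bar D_{core}(n).\tag{14}$$

Let $L>r!+1$ be prime. The splitting field of the minimal polynomial of $\lambda$ then contains no primitive $L$th root of unity. So distinct conjugates of $\lambda$ have distinct $L$th powers. The minimal polynomial $f_L$ of $\mu$ thus has degree $r$, and
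$$M(f_L)=e^{\psi L},\qquad\|f_L\|_1\le2^re^{\psi L}.$$

### 6.2 Upper Bound

Let $n=\lceil\log d/(2\psi)\rceil+2r$ and $\Phi u=\gamma_L\sum_{j<n}\mu^ju_{n-j}$. We check the hypothesis of Lemma 6 with $\delta=N^{-1/2}$ and $\varepsilon=1/(2\|f_L\|_1)$.

Suppose that a nonzero $v\in\mathbb Z^n$ is within $\varepsilon$ of $(\zeta\mu^j)_{j<n}$, where $|\zeta|\le n\sqrt N$. The entries of $f_L(S)v$ are integers of modulus at most $1/2$. Hence $v\in\mathcal L_n(f_L)$.

The $r$ windows of $v$ of length $n-r+1$ are independent. Otherwise the infinite solution of the recurrence that extends $v$ would be annihilated by a nonzero rational polynomial of degree less than $r$. Such a polynomial is coprime to $f_L$, which would force $v=0$.

Each window is within $\varepsilon$ of a common line, so their exterior product has norm $O(\sqrt N)$. By Lemma 4, this norm is at least
$$e^{\psi L(n-2r+1)}\ge e^{\psi L}\sqrt N.$$
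This is a contradiction for large $L$.

For $|z|\le1$, the equation $\Phi u^\circ=-\mu^{n+1}z$ has a real solution of norm at most $\lambda/\gamma$. Lemma 6 therefore gives (5) with $T=n+1$ and $H=O(e^{\psi L})$. The row sum of the core chain is at most $\lambda^{L-1}$, so
$$t_0\le1+4\log g/\log(1/\lambda).$$
Since $g>e^{2\psi}$, Lemma 2 gives
$$\bar D_{core}(t_0+n+2)=O(e^{\psi L}g^{-L/2})=o(1/L).$$
By (14), $t_{mix}(\theta)\le(t_0+n+3)L\le L\log d/(2\psi)+CL$ for large $L$.

### 6.3 Lower Bound

Now let $n$ be the largest integer with
$$\psi n+(2r-1)\log g+\log(1/\lambda)<\tfrac12\log d.\tag{15}$$
Then $n\ge\log d/(2\psi)-C$. If $n\le0$, the lower bound is trivial.

Otherwise apply Lemma 5 to $f_L$, with $t=n+r$, $\varepsilon=m^{-2}$ and $E$ spanned by $(\mu^j)_j$. Lemma 4 gives $\Delta_{n+r}(f_L)=O(e^{\psi Ln})$. We obtain a real $\zeta$ with
$$|\zeta|=O(e^{\psi Ln}m^{2r-2}),\qquad\operatorname{dist}(\zeta\mu^j,\mathbb Z)\le m^{-2}\ \ (j<n),\qquad|\zeta\mu^n|\ge\tfrac12.$$
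By (15), $\xi=\zeta/\gamma_L$ satisfies (7) with $T=n$. Lemma 3 and (14) give $D(nL)\to1$. ∎

## 7 Proof of Theorem 5

**(a)** If $\mathcal C=\mathbb R^k$, then $\tau=\tau_a$. Under Lehmer's conjecture, $\log M(f)$ in (3) is bounded below by an absolute positive constant. The stated bound then follows from Theorem 3.

Conversely, assume the bound. It suffices to consider an irreducible $f$ with $1<M(f)<2$. Its leading and constant coefficients are $\pm1$, so it has a root $\alpha$ with $0<|\alpha|<1$. Let $q$ be the minimal polynomial of $\alpha$ over $\mathbb R$.

The remainder of $x^k$ modulo $q$ tends to zero as $k\to\infty$. So for large $k$, $q$ divides a real polynomial
$$\chi=x^k-\sum_{j<k}c_jx^j\qquad\text{with}\qquad\sum_j|c_j|<1.$$
By Lemma 1, we can perturb the roots of $\chi/q$ so that they are all tame and transcendental, while $\chi$ remains real and the strict inequality is preserved.

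Let $\Lambda$ have entries $\vartheta$ on the superdiagonal, last row $(c_j\vartheta^{\,j+1-k})_{0\le j<k}$, and zeros elsewhere. Its characteristic polynomial is $\chi$. For $\vartheta<1$ close to $1$, its absolute row sums are less than $1$. Let $\Gamma$ be a small positive multiple of the last basis vector, and choose any admissible last row for $G$.

Then $\mathcal C=\mathbb R^k$, and the only algebraic eigenvalues are $\alpha$ and $\bar\alpha$. Their number is $n(f)$. Theorem 3 gives
$$\frac{n(f)}{2\log M(f)}\le Cn(f),$$
so $\log M(f)\ge1/(2C)$.

**(b)** Suppose that the Salem numbers accumulate at $1$. Powers of Salem numbers are Salem numbers, so they are then dense in $(1,\infty)$.

Fix $\gamma=1/4$ and a sequence $m=m(N)$ satisfying (4). If $1/\lambda\in(2,3)$ is a Salem number, then $M(\lambda)=1/\lambda$. The limit in Theorem 3 is then at least $1/(2\log3)>0.4$.

For fixed $N$ and $t$, the distance $D(t)$ is continuous in $\lambda$. So for each $N_0$, the set
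$$\{\lambda\in(1/3,1/2):\ D(\lfloor0.4\log N\rfloor)>1/4\text{ for some }N\ge N_0\}$$
is open and dense. By Baire's theorem, the intersection of these sets contains a transcendental number. For this number, $t_{mix}(1/4)$ is not $o(\log N)$. ∎

## 8 Conclusions

We determined the mixing constant of two-scale BAR networks and found that it is governed by Mahler measures. It is discontinuous on a dense set of parameters, even when the weight matrix has rank one. The same dependence appears on networks of bounded in-degree, and bounding it independently of the noise is equivalent to Lehmer's conjecture.

Three cases remain open. With several small blocks and irrational weights, we have only the upper bound. At fixed in-degree, Theorem 4 leaves an error $O(1/\log d)$. Finally, our coupling needs $m\gg(\log N)^3$. With a bounded number of leaders, the problem involves the fine structure of Bernoulli convolutions.

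## Appendix A. Proof of Lemma 1

Let $\alpha$ be algebraic, with minimal polynomial $f$ of degree $n$. Let $P\in\mathbb Z[x]$ have degree $r$, with $M(P)\le B$ and $P(\alpha)\ne0$. The resultant of $f$ and $P$ is a nonzero integer. Hence
$$1\le|P(\alpha)|\,\|P\|_1^{n-1}M(f)^r\le|P(\alpha)|\,(2^rB)^{n-1}M(f)^r,$$
and $\alpha$ is tame.

For the second claim, we use the following consequence of a theorem of Dubickas and Konyagin [10]. For each $B$ there is $C_B$ such that, for all $r\ge1$, at most $e^{C_Br}$ integer polynomials have degree at most $r$ and measure at most $B$.

Fix integers $B,J\ge2$. Consider those $\alpha$ with $1/J\le|\alpha|\le1-1/J$ for which Definition 1 fails with this $B$. A nonzero integer polynomial of measure at most $B$ has at most $K=K(B,J)$ nonzero roots of modulus at most $1-1/(2J)$. Every other root is at distance at least $1/(2J)$ from $\alpha$. So if $P$ has degree $r\ge1$ and $\delta$ is the distance from $\alpha$ to its nearest root, then
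$$|P(\alpha)|\ge(2J)^{-r}\min(1,\delta)^K.$$

It follows that for every $A$ and infinitely many $r$, the point $\alpha$ lies within $e^{-Ar}$ of a root of an integer polynomial of degree $r$ and measure at most $B$. There are at most $re^{C_Br}$ such roots. The series $\sum_rre^{C_Br}e^{-Ars}$ converges for $s>C_B/A$, so these $\alpha$ form a set of dimension at most $C_B/A$. Let $A\to\infty$ and take the countable union over $B$ and $J$. ∎
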